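# The Worst Case of L21-Based Semi-NonNegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an arbitrary mixed-sign matrix can be compressed under L2-1 loss. For $k<m\le n$, the worst-case normalized loss of the best rank-$k$ factorization of an $m\times n$ matrix is $\sqrt{(1-k/m)(1-k/n)}$ up to $O(m^{-1/4})$, with or without a non-negative factor. A greedy algorithm achieves this value, and random tight frames show that no algorithm can do better. The formula has vanishing relative error when $m-k\gg\log(en/(n-k))$, and this threshold cannot be lowered in general. We also find the order of the loss for all $m,n,k$, and all cases in which the unconstrained loss equals the formula.

## 1 Background

Semi-nonnegative matrix factorization (SNF) [2] approximates $X\in\mathbb R^{m\times n}$ by $WH$, where $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R_+^{k\times n}$. Rhodes and Jiang [1] propose its L2-1 version as a general-purpose compressor and evaluate it by the normalized loss

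$$\mathrm{NL21}=\frac{\|X-WH\|_{2,1}}{\|X\|_{2,1}},\qquad \|X\|_{2,1}=\sum_{j=1}^n|x_j|,$$

where $|x_j|$ is the Euclidean length of the $j$th column. They prove that each of their two updates is monotone, but give no bound on the loss reached. We ask for the best bound that any compressor of this form can guarantee.

For the Frobenius norm and $m\le n$, the Eckart–Young theorem gives the unconstrained answer $\sqrt{1-k/m}$. For L2-1 loss, a random subspace guarantees $\sqrt{1-k/m}$ and copying the $k$ longest columns guarantees $1-k/n$. An identity matrix padded with zeros forces $1-k/m$. We show that the answer is essentially

$$\beta_k=\sqrt{\Big(1-\frac km\Big)\Big(1-\frac kn\Big)} .$$

For $n=2m=4k$, for example, the elementary bounds leave the interval $[0.5,0.707]$, and the limit is $\sqrt{3/8}\approx0.612$.

To our knowledge this worst case has not been determined before. Gillis and Kumar [3] show that the sign constraint costs at most one unit of rank. The unconstrained L2-1 problem is widely studied [4], but guarantees such as those of Deshpande and Varadarajan [5] are relative to the unknown optimum.

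The closest lower bound comes from the theorem of Kashin, Garnaev and Gluskin [6, 7]. By averaging, it implies that all matrices $V$ with $q$ orthonormal rows in a random subspace of $\mathbb R^n$ of codimension $c$ satisfy $\|V\|_{2,1}\gtrsim\sqrt{qc/\log(en/c)}$. (This function of the row space is the orthogonally weighted $\ell_{2,1}$ regularizer of [8].) Our main estimate is

$$\|V\|_{2,1}\ge(1-o(1))\sqrt{q(q+c)}\qquad\text{when } q\gg\log\frac{en}{q+c}.$$

It has no logarithmic loss, and no subspace of codimension $c$ has a better constant.

Section 2 sets up the problem and the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats very large and very small ranks. Section 6 compares the bounds with the experiments of [1].

## 2 Worst-Case L21 SNF

Define

$$e_k(X)=\min_{\dim U=k}\sum_j\operatorname{dist}(x_j,U),\qquad e_k^+(X)=\inf_{W,\;H\ge0}\|X-WH\|_{2,1}.$$

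The penalty on $W$ used in [1] does not change the infimum, as one sees from $(tW,H/t)$ with $t\to0$ (cf. [9]). The worst-case losses are

$$\rho=\sup_{X\ne0}\frac{e_k(X)}{\|X\|_{2,1}},\qquad \rho^+=\sup_{X\ne0}\frac{e_k^+(X)}{\|X\|_{2,1}}.$$

Clearly $\rho\le\rho^+$. If $m>n$, we may work in an $n$-dimensional space containing the columns. We therefore assume $1\le k<m\le n$ and write

$$q=m-k,\quad c=n-m,\quad N=n-k=q+c,\quad L=\log\frac{en}{N},\quad \beta=\beta_k=\sqrt{\frac{qN}{mn}} .$$

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The upper bound comes from the following algorithm. Its last line is the construction of [3, Theorem 1].

> **Algorithm: Greedy L21 SNF**
>
> Set $Y=X$. For $t=1,\dots,k-1$:
>
> (1) Among the normalized nonzero columns $b$ of $Y$, let $b_t$ minimize $\|(I-bb^T)Y\|_{2,1}$. If $Y=0$, set $b_t=0$.
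>
> (2) Replace $Y$ by $(I-b_tb_t^T)Y$.
>
> With $B=[b_1,\dots,b_{k-1}]$, return $W=[B,\,-B\mathbf 1]$ and $h_j=\binom{B^Tx_j}{0}+|x_j|\mathbf 1$.

The output satisfies $H\ge0$ and $X-WH=Y$, and it takes $O(kmn^2)$ operations to compute.

The lower bounds come from tight frames. Let $A\in\mathbb R^{n\times c}$ have rank $c$, and let the rows of $X_A\in\mathbb R^{m\times n}$ be an orthonormal basis of $\ker A^T$. If the rows of $O$ are an orthonormal basis of $U^\perp$, then the loss of $U$ is $\|OX_A\|_{2,1}$. Hence

$$e_k(X_A)=\mathcal R(A):=\min\{\|V\|_{2,1}:V\in\mathbb R^{q\times n},\ VV^T=I,\ VA=0\}.$$

We have $\|X_A\|_{2,1}\le\sqrt n\|X_A\|_F=\sqrt{mn}$. Also, the columns of $V$ have length at most one, so $\sum|v_j|\ge\sum|v_j|^2=q$. Thus

$$\rho\ge\frac{\mathcal R(A)}{\sqrt{mn}},\qquad \mathcal R(A)\ge q. \tag{1}$$

## 3 Proof of the Upper Bound

An *equiangular tight frame* (ETF) is a family of vectors of equal nonzero length, with equal absolute pairwise inner products, for which $\sum_jx_jx_j^T$ is a multiple of the identity. The first lemma combines sampling by length, as in [5], with the argument behind Welch's bound [10].

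**Lemma 1.** Let $n\ge m\ge2$ and $\|X\|_{2,1}=1$. Then

$$\min_{i:\,x_i\ne0}\ \sum_j\operatorname{dist}(x_j,\mathbb Rx_i)\le\sqrt{(1-1/m)(1-1/n)},$$

and equality implies that the columns form an ETF.

**Proof.** Write $x_j=w_ju_j$ with $w_j\ge0$ and $|u_j|=1$. Put $s_{ij}=(1-\langle u_i,u_j\rangle^2)^{1/2}$ and $S=\sum_jw_ju_ju_j^T$. The minimum is at most the weighted average

$$\sum_{i\ne j}w_iw_js_{ij}\le\Big(\sum_{i\ne j}w_iw_j\Big)^{1/2}\Big(\sum_{i,j}w_iw_js_{ij}^2\Big)^{1/2}=\sqrt{(1-|w|^2)(1-\|S\|_F^2)} .$$

Since $\sum w_j=\operatorname{tr}S=1$, we have $|w|^2\ge1/n$ and $\|S\|_F^2\ge1/m$. Equality forces $w_j=1/n$, $S=I/m$, and $s_{ij}$ constant for $i\neq j$. $\square$

To prove sharpness we use the potential of Batson, Spielman and Srivastava [11]. Write $M_G$ for the compression of a symmetric matrix $M$ to a subspace $G$.

**Definition.** A pair $(G,z)$ with $z\ge0$ is a *barrier* for $M$ if $M_G-zI\succ0$ and the *potential* $\operatorname{tr}(M_G-zI)^{-1}$ is at most $1$.

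**Lemma 2.** If $(G,z)$ is a barrier for $M$ and the rows of $Z$ lie in $G$, then

$$\operatorname{tr}(ZMZ^T)\ge z\|Z\|_F^2+\|Z\|_*^2 .$$

**Proof.** Work in $G$ and let $B=M_G-zI$. Then $\|Z\|_*\le\|ZB^{1/2}\|_F\|B^{-1/2}\|_F\le\|ZB^{1/2}\|_F$. Now square both sides. $\square$

We also use an identity that is checked by multiplication. If $B\succ0$, $S=B^{-1}$ and $g\ne0$, then the inverse of $B_{g^\perp}$, extended by zero, is

$$S'=S-\frac{Sgg^TS}{g^TSg}. \tag{2}$$

**Theorem 1.** We have $\rho\le\beta$. Equality holds if and only if either $n\le m+1$, or $k=1$ and $\mathbb R^m$ contains an ETF of $n$ vectors. The algorithm has NL21 at most $\beta_{k-1}$, and

$$\rho^+\le\min\{1-k/n,\ \beta_{k-1}\}\le(1+1/q)\beta .$$

In particular, $\rho=\rho^+=1-k/n$ when $m=n$.

**Proof.** *The bounds.* After $t$ greedy steps, the $t$ chosen columns are zero and the other $n-t$ lie in a space of dimension $m-t$. By Lemma 1, the next step multiplies the norm by at most

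$$\sqrt{\frac{m-t-1}{m-t}\cdot\frac{n-t-1}{n-t}} .$$

The product telescopes to $\beta_{k-1}$ after $k-1$ steps and to $\beta_k$ after $k$ steps. Copying the $k$ longest columns gives $\rho^+\le1-k/n$.

*Necessity.* The supremum $\rho$ is attained, by compactness. If $\rho=\beta$, all $k$ greedy steps on a maximizer are tight, so each is applied to an ETF. This settles $k=1$.

Let $k\ge2$ and $n>m$. Normalize the first ETF to unit vectors with $|\langle u_i,u_j\rangle|=\mu>0$. Let $u_1$ be the chosen vector, and change signs so that $\langle u_1,u_j\rangle=\mu$ for $j\ge2$. After projection, the pairwise inner products are $\mu-\mu^2$ or $-\mu-\mu^2$. These differ in absolute value, so only one of them occurs. The projected Gram matrix thus has order $n-1$ and the form $aI+b\mathbf 1\mathbf 1^T$, so its rank is at most $1$ or at least $n-2$. Its rank is $m-1\ge2$, which gives $n\le m+1$.

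*Sufficiency for $n\le m+1$.* The case $n=m$ follows from (1). For $n=m+1$ take $A=\mathbf 1$, so that $X_A$ is a regular simplex. Let $w$ be a positive probability vector, $M=\operatorname{diag}(1/w_j)$ and $b_j=w_j/(1-w_j)$. By (2), the potential of $(\mathbf 1^\perp,1)$ is $\sum b_j-\sum b_j^2/\sum b_j$. This is at most $1$, because

$$1=\sum_j\frac{b_j}{1+b_j}\ge\frac{(\sum b_j)^2}{\sum b_j+\sum b_j^2}.$$

(This computation is a form of the barrier estimate for polynomial derivatives in [12].) Lemma 2 gives $\sum_j|v_j|^2/w_j\ge q+q^2$ for every admissible $V$. The infimum of the left side over $w$ is $\|V\|_{2,1}^2$. Hence $\mathcal R(\mathbf 1)\ge\sqrt{qN}$, and (1) applies.

*Sufficiency for $k=1$.* We use polynomial interpolation, as in [13]. Let $u_1,\dots,u_n$ be a unit ETF, so that $1+(n-1)\mu^2=n/m$. For a unit vector $v$, put $p_j=\langle v,u_j\rangle^2$. Then $\sum p_j=n/m$. The matrices $u_ju_j^T-I/m$ have Gram matrix

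$$(1-\mu^2)I-(1/m-\mu^2)\mathbf 1\mathbf 1^T\preceq(1-\mu^2)I.$$

Pairing them with $vv^T-I/m$ gives $\sum(p_j-1/m)^2\le(1-\mu^2)(1-1/m)$, with equality at $v=u_1$. So $u_1$ maximizes $\sum p_j^2$.

Let $a=\sqrt{1-\mu^2}$. The inequality $y(y-a)^2(y+2a)\ge0$ at $y=\sqrt{1-p}$ reads

$$\sqrt{1-p}\ge\frac{3a^2(1-p)-(1-p)^2}{2a^3},$$

with equality at $p=1$ and $p=\mu^2$. Summing over $j$ shows that $v=u_1$ minimizes the loss $\sum\sqrt{1-p_j}$. The minimum is $(n-1)a=n\beta$. $\square$

## 4 Proof of the Lower Bound

Let $c\ge1$, and let $A\in\mathbb R^{n\times c}$ have independent standard Gaussian entries and rows $a_j^T$. We use three standard facts [14, 15, 16].

- A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/(2\lambda^2)}$.
- An $h\times c$ Gaussian matrix $A'$ satisfies $\mathbb E\|A'\|\le\sqrt h+\sqrt c$.
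- For $h\ge c+2$, it satisfies $\mathbb E(A'^TA')^{-1}=I/(h-c-1)$.

We first show that each random constraint raises a barrier by almost one. Random barrier shifts are due to Srivastava and Vershynin [17]. Here they are applied to compressions, and discarding a few directions makes the constant sharp.

**Lemma 3.** Let $r\ge1$ be an integer, let $d\ge c+r$, and let $M\succ0$ be a $d\times d$ matrix with $\operatorname{tr}M^{-1}\le1$. Let $G$ be the orthogonal complement of $c$ independent standard Gaussian vectors. Then there is a random barrier $(G',z)$ for $M$ such that $G'\subseteq G$ has codimension at most $r-1$ in $G$, and

$$\mathbb Ez\ge\frac{c}{1+5/r}.$$

**Proof.** Put $\eta=1/r$ and start from the barrier $(E,z)=(\mathbb R^d,0)$. We process the Gaussian vectors one at a time, never increasing the potential.

Before revealing the next vector, remove from $E$ all eigendirections of $(M_E-zI)^{-1}$ with eigenvalue above $\eta$. Each removed direction lowers the potential by more than $1/r$, so at most $r-1$ are removed in the whole process. Afterwards $S=(M_E-zI)^{-1}$ satisfies $\|S\|\le\eta$.

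Let $g$ be the projection of the next vector onto $E$. Given the past, it is standard Gaussian in $E$. Set

$$p_i=\operatorname{tr}S^i,\qquad Q_i=g^TS^ig,\qquad \delta=\frac{Q_2}{p_2Q_1+\eta Q_2}<\frac1\eta,$$

and replace $(E,z)$ by $(E\cap g^\perp,z+\delta)$. The matrix $S'$ of (2) satisfies $0\preceq S'\preceq S$, so positive definiteness is preserved. If $\lambda_i$ are the eigenvalues of $S'$, the new potential is

$$\sum_i\frac{\lambda_i}{1-\delta\lambda_i}\le\operatorname{tr}S'+\frac{\delta p_2}{1-\delta\eta}=\Big(p_1-\frac{Q_2}{Q_1}\Big)+\frac{Q_2}{Q_1}=p_1 .$$

Given the past, $\mathbb EQ_i=p_i$ and $\mathbb EQ_iQ_j=p_ip_j+2p_{i+j}$. By Cauchy–Schwarz,

$$\mathbb E\delta\ge\frac{(\mathbb EQ_2)^2}{\mathbb E[Q_2(p_2Q_1+\eta Q_2)]}=\frac{p_2^2}{p_2(p_1p_2+2p_3)+\eta(p_2^2+2p_4)}\ge\frac1{1+5\eta}.$$

The last step uses $p_1\le1$, $p_3\le\eta p_2$ and $p_4\le p_2^2$. Summing over the $c$ steps completes the proof. $\square$

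Next we fix upper bounds on the column lengths of $V$. For a real $p>0$, an integer $r\ge1$ and $w\in\mathbb R_+^n$, define

$$\mathcal V_w=\{V\in\mathbb R^{q\times n}:\ \|V\|\le1,\ \ \|V\|_F^2\ge p+r-1,\ \ |v_j|\le w_j\text{ for all }j\},$$

$$F_w(A)=\min_{V\in\mathcal V_w}\|VA\|_F,\qquad K=\Big(p^2+\frac{pc}{1+5/r}\Big)^{1/2}.$$

**Lemma 4.** If $\mathcal V_w\ne\emptyset$ and $t>0$, then $\|w\|_1+F_w(A)\ge K-1-t$ with probability at least $1-e^{-t^2/2}$.

**Proof.** Discard the coordinates with $w_j=0$. Put $\omega=\|w\|_1$, fix $b>0$, and let $A'$ be an independent $h\times c$ Gaussian matrix with $h$ large. Let $M$ be diagonal, with entries $(\omega+b)/w_j$ followed by $h$ entries $(\omega+b)h/b$. Then $\operatorname{tr}M^{-1}=1$. Apply Lemma 3 to $M$ and the columns of $\binom{A}{A'}$.

Let $V$ attain $F_w(A)$, and put $Z=[V,\ -VA(A')^\dagger]$, where $\dagger$ denotes the pseudoinverse. The rows of $Z$ lie in $G$. Let $\Pi$ be the orthogonal projection onto $\{y\in\mathbb R^q:Z^Ty\in G'\}$, a subspace of codimension at most $r-1$. Since $\|V\|\le1$,

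$$\|\Pi Z\|_F^2\ge\|\Pi V\|_F^2\ge p,\qquad \|\Pi Z\|_*\ge\|\Pi V\|_*\ge\|\Pi V\|_F^2\ge p .$$

Lemma 2, applied to $\Pi Z$, gives

$$p^2+pz\le\operatorname{tr}(ZMZ^T)\le(\omega+b)\Big(\omega+\frac hb\|VA(A')^\dagger\|_F^2\Big).$$

Given $A$, the last squared norm has mean $F_w(A)^2/(h-c-1)$. Taking expectations and letting $h\to\infty$ yields

$$K^2\le(\omega+b)(\omega+\mathbb EF_w^2/b).$$

Optimizing over $b$ gives $K\le\omega+(\mathbb EF_w^2)^{1/2}$. The function $F_w$ is $1$-Lipschitz, so $K\le\omega+\mathbb EF_w+1$. Gaussian concentration finishes the proof. $\square$

A union bound over all $w$ is too costly when $n\gg N$. We will use Lemma 4 only for the long columns of $V$, and the next lemma for the short ones. Call $\Lambda\in\mathbb R^{q\times c}$ *flat* if $\|\Lambda\|_F\le1$ and $\|\Lambda\|\le r^{-1/2}$.

**Lemma 5.** With probability at least $1-(en)^{-2}$, every flat $\Lambda$ and every set $T\subseteq\{1,\dots,n\}$ of size $t\ge1$ satisfy

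$$\sum_{j\in T}|\Lambda a_j|\le t+\sqrt{ct}+3t\sqrt{\log(en/t)/r}.$$

**Proof.** Let $A_T$ consist of the rows indexed by $T$. The function $\sup_{\Lambda\text{ flat}}\|A_T\Lambda^T\|_F$ is $r^{-1/2}$-Lipschitz and is at most $\|A_T\|$. So it exceeds $\sqrt t+\sqrt c+3\sqrt{t\log(en/t)/r}$ with probability at most $(en/t)^{-9t/2}$. There are at most $(en/t)^t$ sets of size $t$, and $(en/t)^t\ge en$. The total failure probability is thus at most $n(en)^{-7/2}$. Finally, $\sum_{j\in T}|\Lambda a_j|\le\sqrt t\,\|A_T\Lambda^T\|_F$. $\square$

**Proposition 1.** Let $r,s\ge1$ be integers, let $p,R>0$ and $0<\varepsilon\le1$, and put $\ell=3+\max\{0,\log(2n/(\varepsilon s))\}$. Suppose that

$$p+2(r-1)+R^2/s\le q, \tag{3}$$

$$K>R\big(1+\varepsilon+\sqrt{c/s}+6\sqrt{\ell/r}\big)+1+\sqrt{2s\ell}. \tag{4}$$

Then $\mathcal R(A)>R$ with probability at least $1-e^{-s}-(en)^{-2}>0$.

**Proof.** *A net.* Let $\mathcal W$ consist of the vectors $w\ge0$ with $\|w\|_1\le2R$ and at most $s$ nonzero entries, each an integer multiple of $\varepsilon R/s$. With $J=\lfloor2s/\varepsilon\rfloor$,

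$$|\mathcal W|\le\sum_{i\le s}\binom ni\binom Ji\le\max\{1,nJ/s^2\}^s\sum_{i\le s}\Big(\frac{s^i}{i!}\Big)^2\le e^{s(\ell-1)} .$$

By Lemma 4, with probability at least $1-e^{-s}$,

$$\|w\|_1+F_w(A)\ge K-1-\sqrt{2s\ell}\qquad\text{for all }w\in\mathcal W\text{ with }\mathcal V_w\ne\emptyset. \tag{5}$$

Assume (5) and the conclusion of Lemma 5. Suppose, for a contradiction, that $VV^T=I$, $VA=0$ and $\|V\|_{2,1}\le R$. Write $V=V_1+V_2$, where $V_1$ keeps the columns longer than $R/s$. There are at most $s$ of these, and $\|V_2\|_F^2\le R^2/s$.

*Short columns.* For $0<y<R/s$, let $T(y)$ index the columns of $V_2$ longer than $y$, and let $t(y)=|T(y)|$. For flat $\Lambda$,

$$\langle V_2A,\Lambda\rangle\le\int_0^{R/s}\sum_{j\in T(y)}|\Lambda a_j|\,dy .$$

We have $\int t(y)\,dy=\|V_2\|_{2,1}\le R$, and hence $\int\sqrt{t(y)}\,dy\le R/\sqrt s$. Also $t\sqrt{\log(en/t)}\le(t+s)\sqrt\ell$. For $t\ge s$ this is immediate, and for $t<s$ it follows from $\log(en/t)\le\ell+s/t$. Lemma 5 therefore gives

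$$\langle V_2A,\Lambda\rangle\le\Gamma:=\|V_2\|_{2,1}+R\sqrt{c/s}+6R\sqrt{\ell/r}. \tag{6}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V_2A$, padded with zeros. We claim that $\sum_{i\ge r}\sigma_i^2\le\Gamma^2$. This is trivial if $\sigma_r=0$. Otherwise put $\zeta^2=\sum_i\min(\sigma_i,\sigma_r)^2\ge r\sigma_r^2$. The matrix $\Lambda$ with the singular vectors of $V_2A$ and singular values $\min(\sigma_i,\sigma_r)/\zeta$ is flat. So (6) gives $\zeta\le\langle V_2A,\Lambda\rangle\le\Gamma$, which proves the claim.

Let $\Pi$ project away the first $r-1$ left singular vectors of $V_2A$. Since $V_1A=-V_2A$, the claim says that $\|\Pi V_1A\|_F\le\Gamma$.

*Long columns.* Round the column lengths of $V_1$ up to multiples of $\varepsilon R/s$. This gives $w\in\mathcal W$ with $\|w\|_1\le\|V_1\|_{2,1}+\varepsilon R$. By (3),

$$\|\Pi V_1\|_F^2\ge q-R^2/s-(r-1)\ge p+r-1,$$

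so $\Pi V_1\in\mathcal V_w$. Hence

$$\|w\|_1+F_w(A)\le\|V_1\|_{2,1}+\varepsilon R+\Gamma\le R\big(1+\varepsilon+\sqrt{c/s}+6\sqrt{\ell/r}\big).$$

Together with (5), this contradicts (4). $\square$

**Theorem 2.** For all $1\le k<m\le n$,

$$\Big(1-12\,(L/q)^{1/4}\Big)\beta\ \le\ \rho\ \le\ \rho^+\ \le\ (1+1/q)\,\beta .$$

The matrix $X_A$ witnesses the lower bound with probability at least $1-e^{-N}-(en)^{-2}$. In particular,

$$\beta-12m^{-1/4}\le\rho\le\rho^+\le\beta+m^{-1/2}. \tag{7}$$

**Proof.** Theorem 1 gives the upper bound and the case $c=0$. Put $\varepsilon=(L/q)^{1/4}$. We may assume $\varepsilon<1/12$. Take

$$s=\lceil N/\varepsilon^2\rceil,\qquad r=\lceil\varepsilon q\rceil,\qquad p=(1-3\varepsilon)q,\qquad R=(1-12\varepsilon)\sqrt{qN}.$$

Then (3) holds. Since $1\le L=\varepsilon^4q$, we have $1/r\le\varepsilon^3$, and so

$$K\ge(1-3\varepsilon)(1+5\varepsilon^3)^{-1/2}\sqrt{qN}\ge(1-3.1\varepsilon)\sqrt{qN}.$$

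Moreover $\ell\le3L$, which gives

$$\sqrt{c/s}\le\varepsilon,\qquad 6\sqrt{\ell/r}\le6\sqrt{3\varepsilon^3}\le3\varepsilon,\qquad 1+\sqrt{2s\ell}\le(\varepsilon^4+\sqrt{12}\,\varepsilon)\sqrt{qN}.$$

The right side of (4) is therefore at most

$$\big[(1-12\varepsilon)(1+5\varepsilon)+3.5\varepsilon\big]\sqrt{qN}\le(1-3.5\varepsilon)\sqrt{qN}<K.$$

Proposition 1 and (1) give the lower bound. For (7), note that $(N/n)L\le1$. Hence $\beta^4L/q\le1/m$, and also $\beta/q\le m^{-1/2}$. $\square$

## 5 Proofs for Extreme Ranks

Theorem 2 says little when $q\lesssim L$. It also does not determine the gain $1-\rho$ when $k$ is small. We treat these cases in turn. The next lemma adapts the packing argument for Gelfand widths [15, Chapter 10].

**Lemma 6.** Suppose $L\ge10$ and $d\ge n-N$. For every $X\in\mathbb R^{d\times n}$ there is a unit vector $v$ with

$$\|X^Tv\|_1\le\frac{18}{n}\sqrt{1+10N/L}\;\|X\|_{2,1}.$$

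**Proof.** We may assume that $X$ has rank $d$ and $\|X\|_{2,1}=n$. At least $n/2$ columns then have length at most $2$. Let $s=\lceil10N/L\rceil\le N$.

By [15, Lemma 10.12], a set of size $n'>s$ has at least $(n'/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections are smaller than $s/2$. Among the columns of length at most $2$, this gives at least $(n/8N)^{s/2}\ge e^{sL/4}>9^N$ subsets. By averaging over signs, each subset supports a $\pm1$ vector $y$ with $|Xy|\le2\sqrt s$.

The quotient of $\ell_1^n$ by the row space of $X$ has dimension at most $N$. By comparing volumes, its ball of radius $s$ contains at most $9^N$ points at mutual distances above $s/4$. So two of our vectors satisfy $y-y'+f=X^Tv$ for some $v$ and some $f$ with $\|f\|_1\le s/4$. Then

$$2\sqrt s\,|v|\ge\langle v,Xy\rangle=\langle y-y'+f,\,y\rangle\ge s/4,\qquad \|X^Tv\|_1\le9s/4 .$$

Thus $\|X^Tv\|_1\le18\sqrt s\,|v|$ with $v\neq0$. $\square$

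**Theorem 3.** For all $1\le k<m\le n$,

$$\rho\asymp\rho^+\asymp\frac{q}{\sqrt{mn}}\sqrt{1+\frac N{q+L}}=\beta\,\sqrt{\frac qN+\frac q{q+L}} .$$

In particular, $\rho^+/\beta\to0$ if $q=o(L)$ and $q=o(N)$. So the threshold $q\asymp L$ in Theorem 2 has the right order.

**Proof.** *Upper bound.* If $L\le10q$, use $\rho^+\le2\beta$. Otherwise apply Lemma 6 a total of $q+1$ times, each time to the projection of $X$ onto the orthogonal complement of the vectors already found. The dimensions are $m,m-1,\dots,k=n-N$, so the lemma applies.

The resulting orthonormal vectors $v_i$ have an orthogonal complement $U$ of dimension $k-1$, and $\operatorname{dist}(x_j,U)\le\sum_i|\langle v_i,x_j\rangle|$. Applying the last line of the algorithm to an orthonormal basis of $U$ gives

$$\rho^+\le\frac{18(q+1)}{n}\sqrt{1+10N/L},$$

which suffices because $n\ge\sqrt{mn}$ and $L>10q$.

*Lower bound.* Let $\kappa\le1/8$ be a small absolute constant. If $c=0$ or $\kappa qN<L$, then $N/(q+L)\le1/\kappa$ and (1) suffices. Otherwise put $\lambda=1+L/q$ and apply Proposition 1 with

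$$\varepsilon=1,\qquad r=\lceil q/8\rceil,\qquad p=q/2,\qquad s=\lfloor\kappa qN/L\rfloor,\qquad R=\kappa\sqrt{qN/\lambda}.$$

Here $s\ge\kappa qN/(2L)$, so $R^2/s\le2\kappa q$ and (3) holds. Also $K^2\ge qN/12$. With $\kappa'=6+\log(1/\kappa)$ we have

$$\ell\le\kappa'L,\qquad c/s\le2\lambda/\kappa,\qquad \ell/r\le8\kappa'\lambda.$$

The right side of (4) is therefore at most

$$\big(2\kappa+\sqrt{2\kappa}+6\kappa\sqrt{8\kappa'}+\sqrt\kappa+\sqrt{2\kappa\kappa'}\big)\sqrt{qN},$$

which is less than $K$ for small $\kappa$. So some $A$ has $\mathcal R(A)\ge\max\{q,\ \kappa q\sqrt{N/(q+L)}\}$, and (1) finishes the proof. $\square$

**Theorem 4.** Along any sequence with $1\le k<m\le n$ and $m\to\infty$,

$$1-\rho=(1+o(1))(1-\beta).$$

The same holds for $\rho^+$ if also $k\to\infty$.

**Proof.** We may pass to subsequences. If $k/m$ is bounded away from zero, then so is $1-\beta$, and (7) gives both claims. So let $k=o(m)$, in which case

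$$1-\beta\sim\frac k2\Big(\frac1m+\frac1n\Big).$$

Theorem 1 gives the required lower bounds on $1-\rho$ and $1-\rho^+$. It remains to bound $1-\rho$ from above.

First suppose $\gamma=n/m$ is bounded. Let $Y=\sqrt\gamma\,X_A$ and $t=\lceil\sqrt{km}\rceil$. We use the restricted isometry property of random projections [18]: when $t\log(en/t)=o(m)$, with high probability all $t$-column submatrices of $Y$ have singular values $1+o(1)$, uniformly. Fix such a $Y$. In particular $|y_j|=1+o(1)$ for all $j$.

Let $P$ be the orthogonal projection onto any $k$-dimensional subspace, and let $p_j=|Py_j|^2$. Then $\sum p_j=\gamma k$. If $T$ indexes the $t$ largest $p_j$, then

$$\sum_{j\in T}p_j^2\le(1+o(1))\|PY_T\|_F^2\le(1+o(1))k,\qquad \sum_{j\notin T}p_j^2\le\frac{(\gamma k)^2}{t}=o(k).$$

Since $1-\sqrt{1-x}\le(x+x^2)/2$ on $[0,1]$,

$$\sum_j\Big(|y_j|-\sqrt{|y_j|^2-p_j}\Big)\le(1+o(1))\frac{(\gamma+1)k}2 .$$

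Dividing by $\|Y\|_{2,1}=(1+o(1))n$ gives the claim.

If $n/m\to\infty$, apply this construction with $Dm$ columns and pad with zeros. This gives $1-\rho\le(1+o(1))(1+1/D)k/(2m)$ for every fixed integer $D$, which suffices. $\square$

## 6 Comparison with Experimental Results

We ran no new experiments. Rhodes and Jiang compress random $10{,}000\times128$ matrices. For this shape, Theorem 1 and the reduction in Section 2 give the exact worst case $\rho^+=1-k/128$.

| $k$ | NL21 of SNF in [1] | NL21 of L21 SNF in [1] | Best possible guarantee |
|---|---|---|---|
| 64 | 0.672 | 0.498 | 0.5 |
| 32 | 0.845 | 0.749 | 0.75 |
| 16 | 0.924 | 0.874 | 0.875 |
| 8 | 0.962 | 0.937 | 0.9375 |

The reported losses of L21 SNF are within $0.002$ of the last column. Copying the $k$ longest columns meets that guarantee on every matrix of this shape, and no method can promise a smaller loss. When $n>m$, the value $\beta$ is strictly smaller than both elementary upper bounds of Section 1.

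## 7 Discussion

Theorems 1 and 2 identify $\sqrt{(1-k/m)(1-k/n)}$ as the limit of general-purpose low-rank compression under L2-1 loss. This is smaller than the Frobenius worst case by the factor $\sqrt{1-k/n}$. A greedy choice of columns reaches the limit. When $q\gg L$, neither global optimization nor removal of the sign constraint improves the worst-case guarantee to leading order. Theorems 3 and 4 cover the two ends of the range of ranks.

Three questions remain open. We do not know the best exponent in the error term $(L/q)^{1/4}$. For fixed $k$, our bounds do not determine the leading constant of $1-\rho^+$ in general. Finally, apart from the equality cases of Theorem 1, our extremal matrices are random, and explicit ones would be of interest.
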